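# How Approximate Must the Leader Be? A Threshold Between Linear and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Call the *slack* of an online algorithm the amount by which its iterate fails to minimize the sum of the past costs. Follow The Leader (FTL) has slack zero. We show that for $\alpha$-exp-concave costs in dimension $n$, the slack needed for regret $O(\frac n\alpha\log T)$ is $\Theta(n/\alpha)$. Slack $n/\alpha$ suffices. Below a small multiple of $n/\alpha$, **every** algorithm can be forced to have linear regret for $2^{\Omega(n)}$ rounds. The threshold has the same order for the costs with quadratic lower bounds on which Follow The Approximate Leader (FTAL) is run, and a new variant of FTAL attains it. Regularization does not rescue the exact leader: already in dimension two, every fixed convex regularizer incurs regret $\Omega(\sqrt T)$. As an application, we locate the threshold for online classification with the squared hinge loss.

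## 1. Introduction

In *online convex optimization*, a player chooses $w_t$ from a convex set $\mathcal D\subset\mathbb R^n$ in each of $T$ rounds, then sees a convex cost $f_t$ and pays $f_t(w_t)$. With $g_t=\sum_{s\le t}f_s$, the *regret* is $\mathcal R_T=\sum_{t=1}^Tf_t(w_t)-\min_{\mathcal D}g_T$. *Follow The Leader* (FTL) plays a minimizer of $g_{t-1}$, that is, it refits on all the data seen so far.

FTL fails on linear costs and succeeds on strongly convex ones [11]. In between lie the *$\alpha$-exp-concave* costs, for which $e^{-\alpha f_t}$ is concave. When these are drawn i.i.d., empirical risk minimization attains fast rates [8, 9]. Against an adversary, Hazan et al. [5] and Putta and Agrawal [12] prove logarithmic regret for FTL and its optimistic variant (OFTL) on quadratic costs and on certain ridge functions. General costs are first replaced by quadratic surrogates, which gives *Follow The Approximate Leader* (FTAL).

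These results do not say whether the surrogates are a convenience or whether a good player has to move away from the true leader. We measure this by the *slack*
$$S_t=g_{t-1}(w_t)-\min_{\mathcal D}g_{t-1},$$
and ask how small it can be kept by any algorithm with low regret.

### 1.1. Our Contributions

The main result is an inequality between regret and slack that holds for all algorithms (Theorem 2). It shows that slack of order $n$ is necessary, even for regret $\mathrm{poly}(n)T^{0.99}$. We match this order with a variant of FTAL (Theorem 4). We also analyze the exact leader in fixed dimension, with and without regularization (Theorems 5 and 6), and treat a standard smooth loss (Theorem 7).

**Table 1:** Earlier and new (⋆) results, with curvature parameter 1. Curved costs are defined in Assumption 1.

| Algorithm | Costs | Slack | Worst-case regret |
|---|---|---|---|
| FTAL [5, 12] | curved | not analyzed | $O(n\log T)$ |
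| Exponential weights [4, 5] | exp-concave | $\le n$ | $O(n\log T)$ |
| FTAL with forgetting⋆ | curved | $\le n/2$ | $O(n\log T)$ |
| Any algorithm⋆ | exp-concave | $\le c'n$ | $\Omega(\min\{T,2^{cn}\})$ |
| Any algorithm⋆ | curved | $\le c'n$ | $\Omega(\min\{T,2^{c\sqrt n}\})$ |
| FTL with any convex regularizer⋆, $n\ge2$ | both | any | $\Omega(\sqrt T)$ |
| FTL⋆, $n\ge 2$ | curved | $0$ | $T^{1-\Theta(1/n)}$ |

### 1.2. Notation

The set $\mathcal D$ is compact and convex, with nonempty interior. Costs are convex and finite on $\mathbb R^n$, and $\nabla f(w)$ denotes an arbitrary subgradient. The *oscillation* of a function is its maximum minus its minimum over $\mathcal D$. We write $\nabla_t=\nabla f_t(w_t)$, $s_+=\max(s,0)$ and $\|w\|_A^2=w^\top Aw$. The $r$-th coordinate of $w$ is $w[r]$.

## 2. Algorithms with Small Slack

Besides exp-concave costs, we consider the class on which FTAL is defined. It is Assumption 3 of [12] with constant curvature. For a suitable $\beta$, it contains all exp-concave costs with bounded gradients [5].

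**Assumption 1** *Each cost $f$ is $\beta$-curved, meaning that for all $w,w'\in\mathcal D$,*
$$f(w)\ge f(w')+\nabla f(w')^\top(w-w')+\frac\beta2\big(\nabla f(w')^\top(w-w')\big)^2 .$$

### 2.1. New Regret Inequality

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds on $\mathcal D=[0,1]^n$ for every algorithm, deterministic or randomized.*

*(a) If $T\le2^{cn}$, some fixed sequence of $\alpha$-exp-concave costs with values in $[0,1/\alpha]$ forces*
$$\mathbb E\Big[\mathcal R_T+\frac{64}{n}\sum_{t=1}^TS_t\Big]\ \ge\ \frac{cT}{\alpha}.$$

*(b) If $T\le2^{c\sqrt n}$, some fixed sequence of $\beta$-curved costs forces the same inequality with $\beta$ in place of $\alpha$.*

Padding the sequence with zero costs gives a bound for every horizon.

**Corollary 3** *If an algorithm guarantees $\mathbb ES_t\le cn/(128\alpha)$ on the costs in (a), its worst-case expected regret is at least $\frac{c}{2\alpha}\min\{T,\lfloor2^{cn}\rfloor\}$. The same holds for the costs in (b), with $\beta$ and $2^{c\sqrt n}$.*

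If $w_t$ minimizes $g_{t-1}+m_t$, then $S_t$ is at most the oscillation of $m_t$. So the corollary covers FTL with any tie-breaking rule. It also covers any hint, regularizer or random perturbation that is computed from the past and has oscillation below the threshold. For large $n$, this includes OFTL with $m_t=f_{t-1}$.

Two known facts show that the order $n/\alpha$ is tight. Playing the barycenter of the density proportional to $e^{-\alpha g_{t-1}}$ on $\mathcal D$ has regret at most $\frac n\alpha(1+\log(T+1))$ [5]. A log-concave density on $\mathbb R^n$ is at least $e^{-n}$ times its maximum at its barycenter [4], so this algorithm has $S_t\le n/\alpha$. A constant factor in the slack therefore separates logarithmic regret from linear regret.

The proof of Theorem 2 is in Appendix C. Half of the coordinates store an *address* and the others are used for *tests*. The adversary traps all near-minimizers at one address and asks $n/2$ questions that the player cannot answer in advance. These test costs are flat at all later addresses, so the questions can be asked again there. The main step is to move the trap through exponentially many addresses with only $O(n)$ rounds per move (Lemma 12). Appendix A.1 discusses related lower bounds.

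## 3. Follow The Approximate Leader with Forgetting

FTAL minimizes a quadratic lower bound on $g_t$, and nothing keeps that bound tight. Algorithm 1 discounts it whenever it becomes too loose, replacing the discounted part by a tangent plane of $g_t$. Let $\kappa=n/(2\beta)$.

---
**Algorithm 1:** FTAL with forgetting

**Input:** an ellipsoid $\{w:\frac12\|w-a\|_{A_0}^2\le\kappa\}$ that contains $\mathcal D$.

Set $q_0(w)=\frac12\|w-a\|_{A_0}^2-\kappa$ and $w_1=\arg\min_{\mathcal D}q_0$.

**for** $t=1$ to $T$ **do**

1. Play $w_t$ and receive $f_t$.
2. Set $p_t(w)=q_{t-1}(w)+f_t(w_t)+\nabla_t^\top(w-w_t)+\frac\beta2(\nabla_t^\top(w-w_t))^2$.
3. Let $(w_{t+1},\tau_t)$ be a saddle point of
$$\min_{w\in\mathcal D}\ \max_{0<\tau\le1}\ \ \tau p_t(w)+(1-\tau)g_t(w)+\kappa\log\tau .$$
4. Set $q_t=\tau_tp_t+(1-\tau_t)l_t$, where $l_t$ is a tangent plane of $g_t$ at $w_{t+1}$ for which $w_{t+1}$ minimizes $q_t$ over $\mathcal D$.

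**end**

---

Step 3 is a single convex minimization in $w$. As long as $\tau_t=1$, the algorithm is regularized FTAL.

### 3.1. New Regret and Slack Bounds

**Theorem 4** *Under Assumption 1, Algorithm 1 has $S_t\le\frac n{2\beta}$ in every round, and*
$$\mathcal R_T\le\frac n{2\beta}+\frac1{2\beta}\log\det\Big(I+\beta A_0^{-1}\sum_{t=1}^T\nabla_t\nabla_t^\top\Big).$$
*If the input ellipsoid has minimum volume, then $\mathcal R_T\le\frac n{2\beta}\big(1+\log(1+2T/n)\big)$.*

The last bound involves neither the diameter of $\mathcal D$ nor the size of the gradients. With Corollary 3, it places the threshold for curved costs at $\Theta(n/\beta)$. Appendix A.2 describes the origins of the algorithm.

## 4. The Exact Leader in Fixed Dimension

Theorem 2 does not cover strong regularizers or very long horizons. We treat both here.

### 4.1. New Regret Bounds

**Theorem 5** *Let $\mathcal D=[0,1]^n$ with $n\ge2$. Let $F:\mathcal D\to\mathbb R\cup\{+\infty\}$ be any proper closed convex function, which may depend on $T$ and $\beta$. Suppose $w_t\in\arg\min_{\mathcal D}(F+g_{t-1})$, with any deterministic tie-breaking. Then some sequence of costs that are $\beta$-curved, $\beta$-exp-concave and $\frac1{2\beta}$-Lipschitz on $\mathcal D$ forces $\mathcal R_T\ge\sqrt T/(4800\beta)$.*

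A Euclidean regularizer gives regret $O(\sqrt T)$ on all convex Lipschitz costs [11], so this rate is tight. Thus exp-concavity does not improve the rate of the regularized exact leader, although the leader of the surrogates has regret $O(\log T)$.

**Theorem 6** *(a) Under Assumption 1, any iterates with $S_t\le\varepsilon$ for all $t$ satisfy*
$$\mathcal R_T\le\frac{40\,T}\beta\Big(\frac{1+\beta\varepsilon}T\Big)^{1/(2n+3)} .$$
*(b) On the Euclidean unit ball, for $n,T\ge2$, some sequence of $\beta$-curved costs forces FTL to have $\mathcal R_T\ge T^{1-2/(n-1)}/(64\beta)$.*

By part (a), the linear regret in Theorem 2(b) cannot last beyond $2^{O(n)}$ rounds, so a restriction on the horizon is necessary.

## 5. Application: Online Classification

In online classification with the *squared hinge loss*, the player picks $w_t\in[0,1]^n$ and then sees features $x_t$ and a label $y_t\in\{\pm1\}$. The cost is $f_t(w)=(1-y_tx_t^\top w)_+^2$. Unlike the costs used for Theorem 2, these are smooth. We assume $\|x_t\|_1\le18$.

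### 5.1. New Regret Bound

**Theorem 7** *In this problem, Algorithm 1 with the minimum-volume ellipsoid has $S_t\le361n$ and $\mathcal R_T\le361n(1+\log(1+2T/n))$. If $17n\le T\le2^{n/64}$, every algorithm that guarantees $\mathbb ES_t\le n/6000$ has expected regret at least $\sqrt{nT}/75$ on some fixed sequence.*

So a classifier that is always refitted nearly to optimality loses the logarithmic rate, however it chooses among the near-optimal fits.

## 6. Conclusions

To benefit from exp-concavity against an adversary, a player must be willing to fit the past worse than the leader does, by an amount proportional to the dimension. That amount is also enough.

We have determined the threshold only up to an absolute constant, and our constant $c$ is very small. For curved costs, the duration of linear regret lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. We do not know whether uniformly smooth costs can force linear regret on all algorithms below the threshold, or whether Theorem 5 extends to regularizers that change with $t$ on a fixed schedule.

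## Appendix A. Prior Work

### A.1. Lower Bounds for Leaders

The closest earlier result is due to Zimmert et al. [14]. They show that the leader with log-barrier regularization has regret $\Omega(2^n\log T\log\log T)$ in portfolio selection at long horizons. Their proof already steers the iterate through many places at which the earlier costs supply little curvature. It concerns one algorithm, on costs with unbounded gradients. Theorem 5 covers every convex regularizer, on Lipschitz costs in the plane. Theorem 2 covers every algorithm, and we know of no earlier lower bound in terms of slack.

Hinges supported on disjoint spherical caps, or indexed by a code, are a standard tool. They appear in lower bounds for empirical risk minimization [3] and for the eluder dimension of ReLUs [1]. Theorem 6(b) is a direct use of them. That construction defeats the exact minimizer but leaves many harmless near-minimizers. The new ingredient in Theorem 2 is Lemma 12, which confines all of them.

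### A.2. Upper Bounds

The surrogates and the log-determinant calculation in Theorem 4 come from [5] and are also used in [12]. A log-determinant is added to the leader's objective in [6]. Averaging a quadratic lower model with new lower bounds is the idea behind estimate sequences [10] and optimal quadratic averaging [2]. Here the averaging weight is charged to the log-determinant, and this is what bounds the slack.

The logarithmic bound for FTL in [5], rederived in [12], needs costs $h_t(v_t^\top w)$ with $h_t''$ bounded away from zero. This excludes the squared hinge. The counting argument in Theorem 6(a) follows the eluder argument of [13].

## Appendix B. Auxiliary Results

**Lemma 8** *A $\beta$-curved function $f$ has oscillation at most $\frac1{2\beta}$, and $(1+\beta\nabla f(w')^\top(w-w'))^2\le2$ for all $w,w'\in\mathcal D$.*

**Proof** Assumption 1 can be written as
$$2\beta\,(f(w)-f(w'))\ge(1+\beta\nabla f(w')^\top(w-w'))^2-1 .$$
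The right side is at least $-1$, which gives the first claim. Hence the left side is at most $1$, which gives the second. ∎

Let $\varphi(s)=s+s^2/2$. For $\Lambda\ge1$, a *hinge of width $\Lambda$* is a function $h$ with $h\le1$ on $\mathcal D$ that is the maximum of $0$ and finitely many affine functions, each of oscillation at most $\Lambda$.

**Lemma 9** *If $h$ is a hinge of width $\Lambda$, then $\varphi(h)$ is $\frac14$-exp-concave and $\frac1{4\Lambda}$-curved.*

**Proof** On $[0,1]$ we have $(\varphi')^2\le4\varphi''$. So $e^{-\varphi/4}$ is concave and decreasing there, and $e^{-\varphi(h)/4}$ is concave on $\mathcal D$.

Let $h'=h(w')$. A subgradient of $\varphi(h)$ at $w'$ has the form $(1+h')v$ with $v\in\partial h(w')$. Put $s=v^\top(w-w')$, so that $|s|\le\Lambda$ and $h(w)\ge(h'+s)_+$. Let
$$\Gamma=\varphi((h'+s)_+)-\varphi(h')-(1+h')s .$$
If $h'+s\ge0$, then $\Gamma=s^2/2$. Otherwise put $r=-(h'+s)>0$. Then $\Gamma=h'^2/2+(1+h')r$ and $s^2=h'^2+r(h'+|s|)\le2\Lambda\Gamma$. In both cases $\Gamma\ge s^2/(2\Lambda)\ge((1+h')s)^2/(8\Lambda)$. ∎

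**Lemma 10** *For $\ell\ge1$ there are sets $V_0,\dots,V_{2^\ell-1}\subseteq\{1,\dots,64\ell\}$ with $|V_{m'}\setminus V_m|\ge8\ell$ whenever $m\ne m'$.*

**Proof** Choose the sets independently and uniformly. Then $|V_{m'}\setminus V_m|$ is binomial with mean $16\ell$. By Hoeffding's inequality it is below $8\ell$ with probability at most $e^{-2\ell}$. A union bound applies, since $4^\ell e^{-2\ell}<1$. ∎

The lower bounds use two reductions.

*Scaling.* Multiplying the costs by $\lambda>0$ multiplies regret and slack by $\lambda$, and divides $\alpha$ and $\beta$ by $\lambda$. It therefore suffices to treat one value of $\alpha$ or $\beta$.

*Derandomization.* On a fixed cost sequence, the means $\mathbb Ew_t$ of a randomized algorithm define a deterministic algorithm. By Jensen's inequality, its regret and slack are at most the expected regret and slack of the original. A sequence built adaptively against a deterministic algorithm is a fixed sequence. It therefore suffices to treat deterministic algorithms and adaptive adversaries.

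## Appendix C. Proof of Theorem 2

Fix $K=2^{12}$, $Q=2K$ and $C=100Q$. Let $\ell\ge1$ and $N=2^\ell$. For an integer $0\le x<N$, write $x^{(i)}=\lfloor x/2^i\rfloor$. For $0\le i<\ell$ and $0\le m<2^{\ell-i}$, the *block* $(i,m)$ is the set $\{x:x^{(i)}=m\}$, and $i$ is its *level*. We use the following fact twice.

> **(∗)** If $|x^{(i)}-x'^{(i)}|\ge2$ for some $i$, then the largest such $i$ is below $\ell$, and at this $i$ the difference is $2$ or $3$.

It holds because the difference is $0$ from level $\ell$ on, and is at most $1$ one level above the largest such $i$.

### C.1. Addresses

**Lemma 11** *There are points $u_0,\dots,u_{N-1}\in\{0,1\}^d$, and a linear function $b_{i,m}$ for each block, such that with $\Delta=|x^{(i)}-m|$,*
$$b_{i,m}(u_x)=1\ \text{ if }\Delta=0,\qquad b_{i,m}(u_x)=0\ \text{ if }1\le\Delta\le K,\qquad -7\sqrt{\Delta/K}\le b_{i,m}(u_x)\le0\ \text{ if }\Delta>K .$$
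*In addition, either of the following can be arranged:*

*(a) $d=Q\ell$, and $-Q(\ell-i)\le b_{i,m}\le1$ on $[0,1]^d$;*

*(b) $d\le65Q\ell^2$, and $-8\le b_{i,m}\le1$ on $[0,1]^d$.*

**Proof** (a) Index the coordinates by $(l,a)$, where $0\le l<\ell$ and $a\in\mathbb Z/Q\mathbb Z$. Set $u_x[l,a]=1$ exactly when $a\equiv x^{(l)}$. With $x'=m2^i$, define
$$b_{i,m}(z)=z[i,m]-\sum_{l=i+12}^{\ell-1}\ \sum_{a:\ a-x'^{(l)}\not\equiv-1,0,1}z[l,a].$$
The bounds on the cube are immediate. At $u_x$, the first term is $1$ if $Q$ divides $\Delta$ and $0$ otherwise. The double sum is the number $p$ of levels $l\ge i+12$ with $x^{(l)}-x'^{(l)}\not\equiv-1,0,1$.

Any such level has $|x^{(l)}-x'^{(l)}|\ge2$, which forces $\Delta>2^{l-i}$. So $p=0$ when $\Delta\le K$, which settles the first two cases. If $p\ge1$, then $\Delta>K2^{p-1}$, so $p\le2\cdot2^{(p-1)/2}\le2\sqrt{\Delta/K}$. Finally, suppose that $\Delta>0$ and the first term is $1$. Then $\Delta\ge2K$, so $|x^{(i+12)}-x'^{(i+12)}|\ge2$, and (∗) gives $p\ge1$. Hence $b_{i,m}(u_x)\le0$.

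(b) Take the sets of Lemma 10. Index the coordinates by $(l,a,r)$, with $l,a$ as before and $0\le r\le64\ell$. Set $u_x[l,a,r]=1$ exactly when $a\equiv x^{(l)}$ and $r\in\{0\}\cup V_{x^{(l)}}$. Define
$$b_{i,m}(z)=z[i,m,0]-\frac1{8\ell}\sum_{r\ge1,\ r\notin V_m}z[i,m,r].$$
This lies in $[-8,1]$ on the cube. At $u_x$ it equals $1$ if $\Delta=0$, and it equals $0$ if $Q$ does not divide $\Delta$. In the remaining case $\Delta>K$, and Lemma 10 puts the value in $[-7,0]$. ∎

### C.2. A Moving Trap

Write $b_j=b_{0,j}$. Thus $b_j(u_j)=1$, and $b_j(u_x)\le0$ for $x\ne j$. The next lemma provides a function $h_0$ that favors early addresses, and walls $h_j$ that penalize the addresses before $j$. A constant multiple of each wall is enough to advance the minimizer by one address.

**Lemma 12** *There are hinges $h_0,\dots,h_{N-1}$ on $[0,1]^d$, of width $9$ in case (b), such that:*

*(i) $CNh_0(u_x)=x$ for all $x$, and $h_j(u_x)=0$ whenever $1\le j\le x$;*

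*(ii) for all $0\le j<N$ and $z\in[0,1]^d$,*
$$CNh_0(z)+32\sum_{j'=1}^jh_{j'}(z)\ \ge\ j+\tfrac14\big(1-b_j(z)\big).$$

**Proof** For $j\ge1$, let $h_j$ be the maximum of $0$ and all $b_{i,m}$ whose block lies in $\{0,\dots,j-1\}$. By Lemma 11, it is a hinge that vanishes at $u_x$ for $x\ge j$.

Let $W_j$ consist of the blocks $(i,m)$ with $j^{(i)}-m\in\{2,3\}$, together with $(0,j-1)$ if $j\ge1$. It has at most three blocks at level $0$ and at most two at each other level. Define the affine function
$$P_j=j+\tfrac14(1-b_j)-8\sum_{(i,m)\in W_j}2^ib_{i,m}.$$
Lemma 11 gives $P_j(u_j)=j$.

*Step 1: $P_j(u_x)\le x$ for $x\ne j$.* Let $\delta=|x-j|\ge1$. First,
$$\tfrac14(1-b_j(u_x))\le\tfrac14\big(1+7\sqrt{\delta/K}\big)\le\delta/2 .$$
Next, a block $(i,m)\in W_j$ has $\Delta=|x^{(i)}-m|\le\delta2^{-i}+4$. If $b_{i,m}(u_x)<0$, then $\Delta>K$. It follows that $2^i<2\delta/K$ and $\Delta\le2\delta2^{-i}$. So the blocks with $b_{i,m}(u_x)<0$ add to $P_j(u_x)$ at most
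$$8\cdot3\cdot7\sqrt{2\delta/K}\sum_{i\ge0:\ 2^i<2\delta/K}2^{i/2}\ \le\ 168\cdot3.5\cdot\frac{2\delta}K\ \le\ \frac\delta2 .$$
If $x>j$, this already gives $P_j(u_x)\le j+\delta=x$.

If $x<j$, then $x$ lies in a block $(i,m)\in W_j$ with $\delta<4\cdot2^i$. For $\delta=1$ this block is $(0,j-1)$, and for $\delta\ge2$ it is supplied by (∗). It contributes $-8\cdot2^i\le-2\delta$. Hence $P_j(u_x)\le j+\delta-2\delta=x$.

*Step 2: definition of $h_0$.* In both cases of Lemma 11, $|b_{i,m}|\le Q(\ell-i)$ on the cube. Since $\sum_{i<\ell}2^i(\ell-i)\le2N$,
$$|P_j|\le N+\tfrac14(1+Q\ell)+48QN\le CN/2 .$$
So $h_0=\max(0,P_0,\dots,P_{N-1})/(CN)$ is a hinge of width $1$. Step 1 gives $CNh_0(u_x)=x$, which completes (i).

*Step 3: proof of (ii).* Since $CNh_0\ge P_j$, it suffices to show that
$$8\sum_{(i,m)\in W_j}2^ib_{i,m}\le32\sum_{j'=1}^jh_{j'} .$$
The blocks at level $0$ contribute at most $24h_j$. A block of $W_j$ at level $i\ge1$ lies in $\{0,\dots,j-2^i-1\}$. So $b_{i,m}\le h_{j'}$ for each of the $2^{i-1}$ indices $j'$ with $2^{i-1}<j-j'\le2^i$, and all these indices are positive. Level $i$ therefore contributes at most $32$ times the sum of $h_{j'}$ over these indices. Different levels use disjoint indices, and every $h_{j'}$ is nonnegative. ∎

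### C.3. The Adversary

**Proof of Theorem 2** Take $c=1/(960C)$ and a deterministic algorithm. Every cost below is $\varphi(h)$ for a hinge $h$, of width $10$ in case (b). By Lemma 9, the costs are $\frac14$-exp-concave with values in $[0,\frac32]$, and in case (b) they are $\frac1{40}$-curved. By scaling, it suffices to prove
$$\mathcal R_T+\frac{64}n\sum_{t=1}^TS_t\ge\frac T{24C}.\tag{1}$$

*Short horizons.* Suppose $T<2Cn$. In round $r\le\min(T,n)$, use whichever of $\varphi(w[r]_+)$ and $\varphi((1-w[r])_+)$ is larger at $w_r$. Use zero costs afterwards. Some vertex of the cube pays nothing, so $\mathcal R_T\ge\min(T,n)/2\ge T/(4C)$.

*Parameters.* Now suppose $T\ge2Cn$, and let $\ell\ge1$ be the largest integer with $Cn2^\ell\le T$. As $\ell\le\log_2T$, the hypothesis on $T$ gives $n\ge48$, and gives $d\le n/2$ in the corresponding case of Lemma 11. Put $k=\lfloor n/2\rfloor$ and $\lambda=\lfloor k/6\rfloor\ge n/16$. Let $z$ denote the first $d$ coordinates of $w$, and $y$ the last $k$.

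*The sequence.* Begin with $CN\lambda$ copies of $\varphi(h_0(z))$. Then run phases $j=0,\dots,N-1$, each in two parts.

1. If $j\ge1$, play $64\lambda$ copies of $\varphi(h_j(z))$.
2. Play $k$ *test rounds*. In the $r$-th, use whichever of
$$\varphi\big((b_j(z)-y[r])_+\big)\qquad\text{and}\qquad\varphi\big((b_j(z)-1+y[r])_+\big)$$
is larger at the player's iterate.

This takes at most $N(C\lambda+64\lambda+k)\le CnN\le T$ rounds. Any remaining costs are zero.

*A reference point.* Let $v_j\in\mathcal D$ have $z=u_j$, with $y[r]=1$ if the $r$-th test of phase $j$ uses the first cost and $y[r]=0$ otherwise. The tests of phase $j$ vanish at $v_j$. The tests of each phase $j'<j$ also vanish there, because $b_{j'}(u_j)\le0$. So do the walls $h_1,\dots,h_j$. Hence, from the start to the end of the tests of phase $j$, the cumulative cost of $v_j$ is
$$CN\lambda\,\varphi\Big(\frac j{CN}\Big)\le\frac32\lambda N\le\frac{Nk}4.\tag{2}$$

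*The player is trapped.* Let $t$ be a test round of phase $j$, and let $z_t$ be the $z$-part of $w_t$. Put $\theta=\varphi'(j/(CN))\in[1,2]$. We drop the nonnegative test costs from $g_{t-1}(w_t)$, use $\varphi(h)\ge h$ for the walls, and bound $\varphi(h_0)$ below by its tangent at $j/(CN)$. This gives
$$S_t\ \ge\ g_{t-1}(w_t)-g_{t-1}(v_j)\ \ge\ \lambda\theta\Big(CNh_0(z_t)-j+32\sum_{j'=1}^jh_{j'}(z_t)\Big)\ \ge\ \frac\lambda4\big(1-b_j(z_t)\big).$$
The last step uses Lemma 12(ii) and $b_j\le1$.

The two affine functions in a test sum to $2b_j(z)-1$. Therefore
$$f_t(w_t)\ \ge\ b_j(z_t)-\frac12\ \ge\ \frac12-\frac{4S_t}\lambda\ \ge\ \frac12-\frac{64}nS_t .$$

*Conclusion.* Sum this over the $Nk$ test rounds. All other costs and slacks are nonnegative, and $\min_{\mathcal D}g_T\le g_T(v_{N-1})\le Nk/4$ by (2). So the left side of (1) is at least $Nk/4\ge Nn/12$. The choice of $\ell$ gives $CnN>T/2$, and (1) follows. ∎

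## Appendix D. Proof of Theorem 4

**Proof** *The algorithm is well defined.* We show by induction that $q_t\le g_t$ on $\mathcal D$. This holds for $t=0$. If it holds for $t-1$, then $p_t\le g_t$ on $\mathcal D$ by Assumption 1.

The objective in Step 3 is convex in $w$ and concave in $\tau$. For fixed $w$ it is maximized at
$$\tau=\min\{1,\ \kappa/(g_t(w)-p_t(w))\},\tag{3}$$
read as $1$ when the denominator is zero. This value is bounded away from $0$ on $\mathcal D$. So $\tau$ may be restricted to a compact interval, and the minimax theorem gives a saddle point.

The point $w_{t+1}$ minimizes $\tau_tp_t+(1-\tau_t)g_t$ over $\mathcal D$. Its optimality condition supplies the tangent plane in Step 4. Since $l_t\le g_t$, we get $q_t\le g_t$.

*Slack.* We have $S_1=0$. Since $\min_{\mathcal D}g_t\ge\min_{\mathcal D}q_t=q_t(w_{t+1})$, equation (3) gives
$$S_{t+1}\le g_t(w_{t+1})-q_t(w_{t+1})=\tau_t\big(g_t(w_{t+1})-p_t(w_{t+1})\big)\le\kappa .$$

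*Regret.* For a strictly convex quadratic $q$, define
$$\Phi(q)=\min_{\mathcal D}q+\frac1{2\beta}\log\det\nabla^2q .$$
Let $A_t=\nabla^2q_t$ and $B_t=\nabla^2p_t=A_{t-1}+\beta\nabla_t\nabla_t^\top$. As $w_t$ minimizes $q_{t-1}$ over $\mathcal D$, every $w\in\mathcal D$ satisfies
$$p_t(w)-q_{t-1}(w_t)-f_t(w_t)\ \ge\ \nabla_t^\top(w-w_t)+\tfrac12\|w-w_t\|_{B_t}^2\ \ge\ -\tfrac12\nabla_t^\top B_t^{-1}\nabla_t .$$
Moreover,
$$\log\det B_t-\log\det A_{t-1}=-\log(1-\beta\nabla_t^\top B_t^{-1}\nabla_t)\ge\beta\nabla_t^\top B_t^{-1}\nabla_t .$$
Together these give $\Phi(p_t)\ge\Phi(q_{t-1})+f_t(w_t)$.

Next, $A_t=\tau_tB_t$. So $\Phi(q_t)$ is the saddle value in Step 3 plus $\frac1{2\beta}\log\det B_t$. Comparing with $\tau=1$ shows that the saddle value is at least $\min_{\mathcal D}p_t$. Hence $\Phi(q_t)\ge\Phi(p_t)$.

Summing over $t$, and using $q_T\le g_T$ and $q_0\ge-\kappa$,
$$\sum_{t=1}^Tf_t(w_t)\le\Phi(q_T)-\Phi(q_0)\le\min_{\mathcal D}g_T+\kappa+\frac1{2\beta}\log\frac{\det A_T}{\det A_0}.$$
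The first regret bound follows, because $A_T\preceq\bar A:=A_0+\beta\sum_t\nabla_t\nabla_t^\top$.

For the second bound, consider the quadratic
$$\tfrac12\|w-a\|_{A_0}^2+\frac1{2\beta}\sum_{t=1}^T\big(1+\beta\nabla_t^\top(w-w_t)\big)^2 .$$
It is nonnegative on $\mathbb R^n$ and has Hessian $\bar A$. By Lemma 8 it is at most $\kappa+T/\beta$ on $\mathcal D$. So $\mathcal D$ lies in an ellipsoid $\{w:\frac12\|w-a'\|_{\bar A}^2\le\kappa+T/\beta\}$. If the input ellipsoid has minimum volume, comparing volumes gives
$$\det\bar A/\det A_0\le(1+T/(\beta\kappa))^n=(1+2T/n)^n .\qquad∎$$

## Appendix E. Proofs in Section 4

**Proof of Theorem 5** Scale the costs and $F$ so that $\beta=\frac14$. Our costs depend on only two coordinates $(x,y)$. After minimizing $F$ over the others, we may assume $n=2$ and $\min F=0$. Each cost will be $\varphi(h)$ for a $1$-Lipschitz hinge $h$ of width $1$, so it has the required properties by Lemma 9.

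Let $M_t=\min_{\mathcal D}(F+g_t)$ and $\delta_t=f_t(w_t)-(M_t-M_{t-1})$. Then
$$\mathcal R_T=\sum_{t=1}^T\delta_t+\big(M_T-\min_{\mathcal D}g_T\big),\tag{4}$$
and every term on the right is nonnegative.

Let $B=\lfloor\sqrt T/600\rfloor$. If $B=0$, a single cost $\varphi(x_+)$ or $\varphi((1-x)_+)$ forces regret at least $\frac12\ge\sqrt T/1200$. Otherwise $B\ge\sqrt T/1200$. We suppose that $\mathcal R_T\le B$ on every admissible sequence and derive a contradiction.

*Step 1: $F$ is Lipschitz away from the boundary.* For a corner $v$ of the square, play $\varphi(\|w-v\|_\infty)$ in all $T$ rounds. By (4), $M_T\le B$. So some point within $\ell_\infty$-distance $B/T\le\frac18$ of $v$ has $F\le B$. The convex hull of four such points, one for each corner, contains $[\frac18,\frac78]^2$. Hence $0\le F\le B$ on that square. By convexity, $F$ is $8B$-Lipschitz in $\ell_1$ on $U=[\frac14,\frac34]^2$.

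*Step 2: $F$ is nearly affine on many short segments.* Put
$$J=288B,\qquad m=256B,\qquad L=265B,\qquad\rho=\frac1{8J},\qquad x_j=\tfrac14+2j\rho\quad(1\le j\le J).$$
Let $\Delta_j(y)=F(x_j,y+\rho)+F(x_j,y-\rho)-2F(x_j,y)\ge0$. Its sum over $y=\frac12+i\rho$, $1\le i\le J$, telescopes and is at most $16B\rho$. By averaging and Markov's inequality, one of these values $y_0$ has $\Delta_j(y_0)\le32B\rho/J$ for at least half of the indices $j$. Call those indices *good*.

The segment $I_j=\{x_j\}\times[y_0-\rho,y_0+\rho]$ lies in the interior of $U$. On $I_j$, the chord of $F$ minus $F$ is concave, vanishes at the ends, and equals $\Delta_j(y_0)/2$ at the middle. It therefore lies in $[0,\Delta_j(y_0)]$.

*Step 3: the sequence.* Play $L$ copies each of $\varphi(x_+)$ and $\varphi((|y-y_0|-\rho)_+)$. Then run phases $j=1,\dots,J$. Phase $j$ has $3L$ copies of $\varphi((x_j-x)_+)$, followed by $m$ tests
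$$f_t(x,y)=\varphi\Big(\tfrac12\big(x_j+\rho-x+\sigma_t(y-y_0)\big)_+\Big).$$
Here $\sigma_t\in\{\pm1\}$ is chosen so that $\sigma_ts_t=|s_t|$, where $s_t$ is the value of $y-y_0$ at $w_t$. The number of rounds is $2L+J(3L+m)\le(600B)^2\le T$. Any remaining costs are zero.

*Step 4: during the tests of phase $j$, the iterate lies on $I_j$.* Let $w\in U$, and let $\pi$ be the nearest point of $I_j$. We compare $F+g_{t-1}$ at these two points.

- The costs of earlier phases are nonnegative and vanish on $I_j$.
- The first $2L$ costs and the $3L$ opening costs of phase $j$ are together larger at $w$ by at least $L\|w-\pi\|_1$, because $1\le\varphi'\le2$ on $[0,1]$.
- The sum of $F$ and the past tests of phase $j$ is $(8B+m)$-Lipschitz in $\ell_1$ on $U$.

Since $L>8B+m$, all minimizers over $U$ lie on $I_j$. If a minimizer over $\mathcal D$ lay outside $U$, convexity would produce a minimizer over $U$ on the boundary of $U$, which is impossible. Hence $w_t\in I_j$.

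*Step 5: regret in a good phase.* Parametrize $I_j$ by $s=y-y_0\in[-\rho,\rho]$. A test equals $\varphi(\rho/2)+\sigma_t\gamma s+s^2/8$ there, with $\gamma=\frac12(1+\frac\rho2)\ge\frac12$. All costs preceding the tests are constant on $I_j$. So on $I_j$,
$$F+g_{t-1}=\text{const}+a_ts+e_t(s),\qquad a_{t+1}=a_t+\sigma_t\gamma,$$
where $e_t$ varies by at most $32B\rho/J+m\rho^2/8=\rho/8$.

Comparing $s_t$ with the better endpoint gives $|a_t|(\rho-|s_t|)\le\rho/8$. Among any two consecutive tests, one has $|a_t|\ge\frac14$ and hence $|s_t|\ge\rho/2$. So the player pays at least $m\varphi(\rho/2)+m\rho/8$ on the tests. Evaluating at $s=0$ shows that $M_t$ grows by at most $m\varphi(\rho/2)+8B\rho$ over the same rounds. Thus a good phase contributes at least $24B\rho$ to $\sum_t\delta_t$.

There are at least $J/2$ good phases, so (4) gives $\mathcal R_T\ge12BJ\rho=\frac32B$. This is the desired contradiction. Undoing the scaling gives the stated constant. ∎

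**Proof of Theorem 6** (a) Scale so that $\beta=1$. Let $v_t$ minimize $g_t$ over $\mathcal D$. The Be-The-Leader lemma [7] states that $\sum_tf_t(v_t)\le\min_{\mathcal D}g_T$. So $\mathcal R_T\le\sum_t(f_t(w_t)-f_t(v_t))$.

Let $f$ be $1$-curved and let $\bar w$ be the midpoint of $w,v\in\mathcal D$. Put $s=\frac12\nabla f(\bar w)^\top(w-v)$. Both $f(w)-f(\bar w)-s$ and $f(v)-f(\bar w)+s$ are at least $s^2/2$. Their sum $\Gamma=f(w)+f(v)-2f(\bar w)$ is at most $1$ by Lemma 8. Hence $|f(w)-f(v)|\le2|s|+\Gamma\le3\sqrt\Gamma$. Apply this to $f_1,\dots,f_t$ with $w=w_t$ and $v=v_t$. Since $g_t(\bar w)\ge g_t(v_t)$,
$$\sum_{r\le t}\big(f_r(w_t)-f_r(v_t)\big)^2\le9\big(g_t(w_t)-g_t(v_t)\big)\le9\big(\varepsilon+\tfrac12\big).\tag{5}$$

By Lemma 8, every cost is $3$-Lipschitz on $\mathcal D$ in the norm with unit ball $\mathcal D-\mathcal D$. For $0<\eta\le1$, the usual volume bound partitions $\mathcal D$ into at most $(3/\eta)^n$ cells of diameter at most $2\eta$ in this norm.

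Call round $t$ *bad* if $f_t(w_t)-f_t(v_t)>13\eta$. Group the bad rounds by the pair of cells containing $(w_t,v_t)$. If $t$ is the last round in a group, every round $r$ in that group has $f_r(w_t)-f_r(v_t)>\eta$. By (5), the group has at most $9(\varepsilon+\frac12)/\eta^2$ rounds. Each contributes at most $\frac12$, so
$$\mathcal R_T\le13\eta T+(1+\varepsilon)(3/\eta)^{2n+2}.$$
Take $\eta=3((1+\varepsilon)/T)^{1/(2n+3)}$. If this exceeds $1$, the claim follows instead from $\mathcal R_T\le T/2$.

(b) Scale so that $\beta=\frac14$. Let $r=T^{-1/(n-1)}$ and $N=\lfloor T/2\rfloor\ge T/3$. By volume, the unit ball of $\mathbb R^{n-1}$ contains $T$ points at mutual distance at least $r$. Lifting them to the sphere gives unit vectors $u_1,\dots,u_{N+1}$ with $u_i^\top u_j\le1-r^2/2$ for $i\ne j$.

Fix a small $\eta>0$. For $j=1,\dots,N$, play
$$\eta4^{j-N}\varphi\big(\tfrac12\|w-u_j\|_\infty\big)\qquad\text{and then}\qquad\varphi\big(\tfrac12(u_j^\top w-1+r^2/2)_+\big).$$
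If $T$ is odd, end with a zero cost. These costs are $\frac14$-curved by Lemma 9.

After the first cost of pair $j$, the unique leader is $u_j$. Indeed, this cost grows at rate at least $\eta4^{j-N}/2$ in $\ell_\infty$ away from $u_j$. The earlier first costs are together $(\eta4^{j-N}/3)$-Lipschitz, and the earlier second costs are nonnegative and vanish at $u_j$.

So FTL pays at least $r^2/4$ per pair, while $u_{N+1}$ pays at most $2\eta$ in total. For small $\eta$, the regret is at least $Tr^2/16$. ∎

## Appendix F. Proof of Theorem 7

**Proof** *Upper bound.* By Theorem 4, it suffices to show that the costs are $\frac1{722}$-curved. Let $s,s'\le19$ be the values of $1-y_tx_t^\top w$ at two points of $\mathcal D$, so that $|s-s'|\le18$. We need
$$s_+^2-(s'_+)^2-2s'_+(s-s')\ge\tfrac1{361}(s'_+)^2(s-s')^2 .$$
This is trivial if $s'\le0$. If $s'>0$ and $s\ge0$, the left side is $(s-s')^2$. If $s'>0>s$, it is at least $s'|s-s'|$. The inequality follows in both cases.

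*Lower bound.* Take a deterministic algorithm. Let $k=\lfloor n/4\rfloor$, let $\ell$ be the largest integer with $17\cdot4^\ell k\le T$, and let $N=2^\ell$. The range of $T$ gives $1\le\ell\le n/128$, and hence $k\ge n/5$.

Reserve disjoint groups of coordinates $z\in[0,1]^{64\ell}$ and $p,p'\in[0,1]^k$. With the sets of Lemma 10, let $u_j$ be the indicator vector of $V_j$, and define
$$a_j(z)=\frac1{4\ell}\sum_{r\notin V_j}z[r]\in[0,16].$$
Then $a_j(u_j)=0$, and $a_j(u_{j'})\ge2$ for $j'\ne j$. Put $\delta=1/(2^{11}N)$, $L=8Nk$ and $\lambda=2L\delta=k/128$. Each phase $j=0,\dots,N-1$ has three parts.

1. Play $L$ copies of $(1+\delta a_j(z))^2$.
2. For $r=1,\dots,k$, play the test $\big(1-a_j(z)-\sigma(p[r]-p'[r])\big)_+^2$. The sign $\sigma$ is chosen so that $\sigma(p[r]-p'[r])\le0$ at the player's iterate.
3. Play $L$ copies of $(1-\delta a_j(z))^2$.

On $\mathcal D$, all of these are squared hinge costs with $\|x_t\|_1\le18$. They take at most $17N^2k\le T$ rounds, and we set $x_t=0$ afterwards. Subtract $1$ from every cost that is not a test. This changes neither regret nor slack.

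Parts 1 and 3 of phase $j$ now sum to $2L\delta^2a_j(z)^2\in[0,\lambda/(8N)]$. Let $v_j$ have $z=u_j$, with $p,p'$ chosen so that $\sigma(p[r]-p'[r])=1$ for each test of phase $j$. All tests up to the end of phase $j$ vanish at $v_j$.

In a test round $t$ of phase $j$, we therefore have $g_{t-1}(v_j)\le\lambda/8$ and $g_{t-1}(w_t)\ge\lambda a_j(z_t)$. Since $S_t\le n/6000\le\lambda/8$, it follows that $a_j(z_t)\le\frac14$. So each test costs the player at least $\frac12$.

Part 1 costs the player at least $0$, and part 3 costs at least $-32L\delta=-16\lambda$. Finally, $g_T(v_{N-1})\le\lambda/8$. Since $68N^2k>T$,
$$\mathcal R_T\ \ge\ N\Big(\frac k2-16\lambda\Big)-\frac\lambda8\ \ge\ \frac{Nk}4\ \ge\ \frac14\sqrt{\frac{Tk}{68}}\ \ge\ \frac{\sqrt{nT}}{75}.\qquad∎$$
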